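# The asymptotically optimal convergence radius of Newton's method for complex polynomials with a second-derivative bound at all zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a complex polynomial in one variable, of degree $d$ and with simple zeros, and suppose that $|F''/(2F')|\le\gamma_0$ at every zero. This is the first half of the $(\gamma_0,\gamma)$–condition of Argyros and Hilout. We show that the second half, which concerns $F'''$, can then be dropped at the cost of a logarithm. As $d\to\infty$, the largest convergence radius that can be guaranteed for Newton's method is $(\pi\tau/2+o(1))/(\gamma_0\log d)$, where $\tau=1.1655\ldots$ solves $\tan\tau=2\tau$. We also obtain asymptotically sharp bounds for Smale's $\gamma$ and for the separation of the zeros. Finally, every polynomial of degree $d\ge2$ with simple zeros has at least two zeros at which Smale's $\gamma$ equals $|F''/(2F')|$, and two is best possible. A numerical example is included.

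*Mathematics Subject Classification:* 65H04, 65H05, 30C15.

*Key words and phrases:* Newton's method, local convergence, radius of convergence, ratio of convergence, gamma–type condition, separation of zeros.

## 1. Introduction

We consider the approximation of a solution $x^\star$ of
$$F(x)=0,\tag{1.1}$$
where $F$ is a complex polynomial of degree $d\ge2$ whose zeros are simple. The set of zeros is denoted by $Z$. Eigenvalues and quadrature nodes are solutions of such equations, and in these problems one often needs a guarantee that holds at all the solutions.

The local behaviour of Newton's method
$$x_{n+1}=T_F(x_n),\qquad T_F(x)=x-F(x)/F'(x),\tag{1.2}$$
is described by a radius and a ratio. The *radius of convergence* $r(x^\star)$ is the radius of the largest open disc $U(x^\star,r)$ from which (1.2) is well defined and converges to $x^\star$. The *ratio* $|T_F(x)-x^\star|/|x-x^\star|^2$ tends to $|b(x^\star)|$ as $x\to x^\star$, where
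$$b(\zeta)=\frac{F''(\zeta)}{2F'(\zeta)}=\sum_{\eta\in Z\setminus\{\zeta\}}\frac1{\zeta-\eta}\qquad(\zeta\in Z).$$
Both are controlled by Smale's constant [12]
$$\gamma(\zeta)=\max_{k\ge2}\Big|\frac{F^{(k)}(\zeta)}{k!\,F'(\zeta)}\Big|^{1/(k-1)}.$$
Indeed $|b(\zeta)|\le\gamma(\zeta)$, and it is known [15], [3] that
$$r(\zeta)\ge\frac{5-\sqrt{17}}{4\gamma(\zeta)}.\tag{1.3}$$
Other known radii use a Lipschitz constant for $F'$ [10], or the degree together with the distance to the other zeros [9].

Working in Banach spaces, Argyros and Hilout [2] proposed to enlarge the radius and reduce the ratio by giving the second derivative its own constant $\gamma_0\le\gamma$. For (1.1), their $(\gamma_0,\gamma)$–condition consists of
$$|b(x^\star)|\le\gamma_0\tag{1.4}$$
and, on a disc about $x^\star$,
$$\Big|\frac{F'''(x)}{F'(x^\star)}\Big|\le\frac{6\gamma^2}{(1-\gamma|x-x^\star|)^4}.\tag{1.5}$$
The choice $\gamma=\gamma(x^\star)$ satisfies (1.5) on $U(x^\star,1/\gamma)$. At a single zero, (1.4) says nothing about $\gamma$ or about the radius, as $x-\lambda^2x^3$ shows. The zeros of a polynomial constrain one another, however, and this leads to our question:

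*How much can be gained by separating $\gamma_0$ from $\gamma$ at all the solutions of (1.1), and what radius is left if $\gamma$ is discarded altogether?*

We answer it in Section 2. If (1.4) holds at every zero, then at every zero
$$r(x^\star)\ge\frac{1.8308\ldots-o(1)}{\gamma_0\log d},\qquad \gamma(x^\star)\le\Big(\frac{2}{\pi\sqrt6}+o(1)\Big)\gamma_0\log d,$$
and distinct zeros are at least $(\pi^2/2-o(1))/(\gamma_0\log d)$ apart (Theorem 2.5). Here $o(1)$ depends only on $d$. All three constants are optimal (Theorem 2.6). In addition, there are always two zeros at which $\gamma(\zeta)=|b(\zeta)|$, so that separating the constants gains nothing there (Theorem 2.8). We know of no earlier radius that depends only on $\gamma_0$ and $d$.

Several of our tools come from other subjects. Equation (2.1) below is the discrete form of the quadratic identity for Cauchy transforms used in the study of reflectionless measures [14], [7], [4]. Theorem 2.8 uses a weighted form of Melnikov's curvature identity [6]. Curvature was applied to logarithmic derivatives of polynomials in [1]. Our extremal polynomials are Stieltjes equilibria [13, §6.7] in the external field $|x|$. For this particular field on the real line a logarithm is familiar, both in the equilibrium density [11], [5] and in the Markov inequality of Nevai and Totik [8]. The main point here is that no configuration of zeros in the plane is asymptotically worse. The proofs of the theorems do not rely on these works.

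## 2. Local convergence analysis of method (1.2) under the $\gamma_0$–condition

Set $a=2/\pi$, and let $\tau=1.16556\ldots$ be the solution of $\tan\tau=2\tau$ in $(0,\pi/2)$. The letter $C$ denotes positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute.

**Definition 2.1.** *Let $\gamma_0>0$. A polynomial $F$ satisfies the $\gamma_0$–condition if all its complex zeros are simple and $|b(\zeta)|\le\gamma_0$ for every $\zeta\in Z$.*

On replacing $F(z)$ by a multiple of $F(x^\star+z/\gamma_0)$, we may arrange that
$$\gamma_0=1,\qquad x^\star=0,\qquad F'(0)=1.$$
We then call $F$ *normalized*. In the three lemmas below $F$ is normalized, $d\ge3$, and $\eta$ runs over $Z\setminus\{0\}$. Partial fractions give
$$F''=QF,\qquad Q(z)=\frac{2b(0)}z+\sum_\eta\frac{2b(\eta)}{z-\eta}.\tag{2.1}$$

The plan is as follows. If many zeros crowd around $0$, then (2.1) forces $F$ to resemble a sine of frequency $|Q|^{1/2}$. Thus $Q$ bounds the density of the zeros. Conversely, the density bounds the contribution of each scale to $Q$. Together these two facts give a differential inequality.

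For $r>0$ define
$$N(r)=\sum_\eta\log^+\frac r{|\eta|},\qquad m(r)=\frac{N(r)}r,\qquad M(r)=\sup_{t\ge r}m(t),$$
$$V(r)=\Big(2\int_r^\infty\frac{m(t)}t\,dt\Big)^{1/2},\qquad \Lambda=\Big(2\sum_\eta\frac1{|\eta|}\Big)^{1/2}.$$
Termwise integration yields
$$\tfrac12V(r)^2=m(r)+\sum_\eta\frac1{\max(r,|\eta|)}.\tag{2.2}$$
The function $V$ is positive, nonincreasing and continuously differentiable. By (2.2), it equals $\Lambda$ for $r\le\min|\eta|$, and $M\le V^2/2$.

**Lemma 2.2.** *With $B=2400$, we have $m(r)\le aV(r)+B$ for all $r>0$.*

*Proof.* **Step 1: $Q$ is close to a constant on average.** Fix $r$ and write $Q(z)=2b(0)/z+K_r+E(z)$, where
$$K_r=-\sum_{|\eta|>r}\frac{2b(\eta)}\eta,\qquad E(z)=\sum_{|\eta|\le r}\frac{2b(\eta)}{z-\eta}+\sum_{|\eta|>r}\frac{2b(\eta)z}{\eta(z-\eta)}.$$
By (2.2), $|K_r|\le V(r)^2$.

Let $h(s)$ be the mean of $|1-z|^{-1}$ on $|z|=s$. For $s<1$, Parseval's formula applied to $(1-z)^{-1/2}$ gives
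$$h(s)=\sum_{k\ge0}\binom{2k}k^2\frac{s^{2k}}{16^k}\le\sum_{k\ge0}\frac{s^{2k}}{2k+1}.$$
For $s>1$ we have $h(s)=h(1/s)/s$. Since
$$\sum_{k\ge0}\frac1{(2k+1)^2}+\sum_{k\ge1}\frac1{2k(2k+1)}<2,$$
the integral $\int_0^vh$ is at most $2v$ for $v\le1$, and at most $2+\log v$ for $v\ge1$. We apply this with $v=r/|\eta|$ and obtain
$$
\begin{aligned}
\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^r|E(se^{i\theta})|\,ds\,d\theta
&\le\sum_{|\eta|\le r}\Big(4+2\log\frac r{|\eta|}\Big)+\sum_{|\eta|>r}\frac{4r^2}{|\eta|^2}\\
&\le16r^2\int_r^\infty\frac{N(t)}{t^3}\,dt\le16\,rM(r).
\end{aligned}\tag{2.3}
$$
The second inequality holds term by term. A zero contributes $4+8\log(r/|\eta|)$ to its right side if $|\eta|\le r$, and $4r^2/|\eta|^2$ otherwise.

**Step 2: growth of $F$ along rays.** Let $\omega\in\mathbb C\setminus\{0\}$, and choose $\theta$ so that the ray $\arg z=\theta$ contains no $\eta$. Put $\lambda=\omega e^{i\theta}$ and $y(t)=e^{-i\theta}F(te^{i\theta})$. By (2.1) and variation of constants,
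$$y(t)=\frac{\sinh\lambda t}\lambda+\int_0^t\frac{\sinh\lambda(t-s)}\lambda\,e^{2i\theta}\big(Q(se^{i\theta})-\omega^2\big)y(s)\,ds.$$
Now $|\sinh(\lambda t)/\lambda|\le\min(t,|\omega|^{-1})e^{|\operatorname{Re}\lambda|t}$. Hence $Y(t)=e^{-|\operatorname{Re}\lambda|t}|y(t)|/t$ satisfies
$$Y(t)\le1+\int_0^t\min(s,|\omega|^{-1})\,|Q(se^{i\theta})-\omega^2|\,Y(s)\,ds.$$
The kernel is bounded on $(0,r]$, so Gronwall's inequality gives
$$\log\frac{|F(re^{i\theta})|}r\le r|\operatorname{Re}(\omega e^{i\theta})|+\int_0^r\min(s,|\omega|^{-1})\,|Q(se^{i\theta})-\omega^2|\,ds.$$
We average over $\theta$. The left side has mean $N(r)$ by Jensen's formula, and $|\cos\theta|$ has mean $a$. In the integral, use the factor $s$ for the term $2b(0)/z$ and the factor $|\omega|^{-1}$ for the rest. By (2.3),
$$m(r)\le a|\omega|+2+\frac{|K_r-\omega^2|+16M(r)}{|\omega|}.\tag{2.4}$$

**Step 3: choice of $\omega$.** Let $v\ge V(r)$. If $|K_r|\ge v^2/9$, take $\omega^2=K_r$, so that $v/3\le|\omega|\le v$. Otherwise take $|\omega|=v/3$, with $K_r$ on the segment $[0,\omega^2]$. Then $|K_r-\omega^2|\le|\omega|^2$. Since $(a+1)/3\le a$, in both cases (2.4) gives
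$$m(r)\le av+2+48M(r)/v.$$
Apply this at every radius $t\ge r$, always with $v=V(r)$, and take the supremum. Writing $M=M(r)$ and $V=V(r)$, we get
$$M\le aV+2+48M/V.\tag{2.5}$$
If $V\ge96$, then (2.5) gives $M\le2aV+4\le2V$. If $V<96$, then $M\le V^2/2\le48V$. So $M/V\le48$ in both cases, and the lemma follows from (2.5). $\square$

**Lemma 2.3.** *We have*
$$\Lambda\le a\log d+C\log\log d\qquad\text{and}\qquad\sum_\eta|\eta|^{-2}\le C(1+\Lambda)^2.$$

*Proof.* For the first bound we may assume $\Lambda\ge1$. Set
$$\varphi(v)=\int_0^v\frac{s\,ds}{as+B}=\frac va-\frac B{a^2}\log\Big(1+\frac{av}B\Big).$$
Since $VV'=-m/r$, Lemma 2.2 gives
$$-\frac d{dr}\varphi(V(r))\le\frac1r.$$
Every $\eta$ satisfies $|\eta|\ge2/\Lambda^2$, so $V(2/\Lambda^2)=\Lambda$. At $r=d$, (2.2) and Lemma 2.2 give $V(d)^2/2\le aV(d)+B+1$, so $V(d)\le C$. Integrating from $2/\Lambda^2$ to $d$, we find
$$\Lambda\le a\log d+C\log(2+\Lambda).$$
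This implies $\Lambda\le C\log d$. Substituting that on the right proves the first bound.

Next, order the zeros $\eta_1,\eta_2,\ldots$ by increasing modulus. Then
$$k\le N(e|\eta_k|)\le e|\eta_k|(a\Lambda+B).$$
The second bound follows by summing $|\eta_k|^{-2}$ over $k$. $\square$

The next lemma compares $F$ with a sine. For $\omega\in\mathbb C$ put $s_\omega(w)=\sin(\omega w)/\omega$, with $s_0(w)=w$.

**Lemma 2.4.** *Let $L\ge\max(\Lambda,1)$, and define*
$$f(w)=LF(w/L),\qquad\omega^2=\frac2{L^2}\sum_\eta\frac{b(\eta)}\eta.$$
*Then $|\omega|\le1$, and for $|w|\le4$,*
$$|f(w)-s_\omega(w)|\le C|w|^2/L,\qquad|f'(w)-s_\omega'(w)|\le C|w|/L.\tag{2.6}$$
*If $L$ exceeds a suitable absolute constant, then $f'(w)\ne0$ for $|w|\le5/4$, and on this disc*
$$|T_f(w)-T_{s_\omega}(w)|\le C|w|^2/L.\tag{2.7}$$

*Proof.* Clearly $|\omega|\le\Lambda/L\le1$. With $w_j=L\eta_j$, we have $f(w)=w\prod_j(1-w/w_j)$. Moreover,
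$$\Big|\sum_jw_j^{-1}\Big|=\frac{|b(0)|}L\le1,\qquad\sum_j|w_j|^{-2}\le C,$$
the latter by Lemma 2.3. In particular $|w_j|^{-1}\le C$ for each $j$. The inequality $|1-u|\le\exp(-\operatorname{Re}u+|u|^2/2)$ now shows that the product is bounded by $C$ on $|w|\le4$. The same is true when any one factor is omitted.

By (2.1),
$$f''+\omega^2f=\psi,\qquad\psi(w)=\frac2L\Big(b(0)\frac{f(w)}w-\sum_j\frac{b(\eta_j)\,w}{w_j^2}\,\frac{f(w)}{1-w/w_j}\Big).$$
Hence $|\psi|\le C/L$ on $|w|\le4$. Since
$$f(w)-s_\omega(w)=\int_0^ws_\omega(w-v)\psi(v)\,dv,$$
we obtain (2.6).

The Taylor coefficients of $1/\cos$ are nonnegative. Therefore $|s_\omega'(w)|\ge\cos(5/4)>0$ for $|w|\le5/4$, and $|f'|\ge\frac12\cos(5/4)$ there when $L$ is large. Now (2.7) follows from (2.6) and
$$T_f-T_{s_\omega}=\frac{s_\omega(f'-s_\omega')-s_\omega'(f-s_\omega)}{s_\omega'f'}.\qquad\square$$

We are ready for the local convergence theorem.

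**Theorem 2.5.** *There is an absolute constant $A$ with the following property. Let $F$ have degree $d\ge3$ and satisfy the $\gamma_0$–condition. Let $x^\star$ be any of its zeros, and put*
$$L_+=\gamma_0\Big(\frac2\pi\log d+A\log\log d\Big).$$

(a) *For every $x_0\in U(x^\star,\tau/L_+)$, the iterates (1.2) exist, stay in this disc and converge to $x^\star$. The errors $e_n=|x_n-x^\star|$ satisfy*
$$e_{n+1}\le A\gamma_0e_n^2+\frac{\tan(L_+e_n)-L_+e_n}{L_+}.$$

(b) *The only zero of $F$ in $U(x^\star,\pi/L_+)$ is $x^\star$.*

(c) *$\gamma(x^\star)\le L_+/\sqrt6$.*

*Proof.* Normalize $F$, and take $L=a\log d+A_1\log\log d$. By Lemma 2.3, and because $\log\log3>0$, we can choose the absolute constant $A_1$ so that $L\ge\Lambda$ and $L$ exceeds any prescribed absolute constant. Let $f$ be as in Lemma 2.4, and note that $T_f(Lx)=LT_F(x)$.

(a) We have $T_{s_\omega}(w)=w-\tan(\omega w)/\omega$, and the Taylor coefficients of $\tan$ are nonnegative. So (2.7) gives
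$$|T_f(w)|\le\tan|w|-|w|+C|w|^2/L\qquad(|w|\le5/4).\tag{2.8}$$
The function $(\tan t)/t-1$ is increasing, equals $1$ at $\tau$, and has positive derivative there. Hence, for a suitable absolute $C_1$, there is $q<1$ with $|T_f(w)|\le q|w|$ on $|w|\le\tau-C_1/L$. In the variable $x$, this disc contains $U(0,\tau/(L+C))$. The error estimate, with $L$ in place of $L_+$, is (2.8).

(b) The product formula for the sine gives $|s_\omega(w)|\ge\sin|w|$ for $|w|\le\pi$. By (2.6), $f$ has no zero in $0<|w|\le\pi-C/L$. Thus $F$ has no zero in $0<|x|<\pi/(L+C)$, with a new constant $C$.

(c) The $k$-th Taylor coefficient of $s_\omega$ vanishes for even $k$. For odd $k$ its modulus is at most $1/k!\le6^{-(k-1)/2}$. By (2.6) and Cauchy's estimates, the $k$-th coefficient of $f$ differs from it by at most $C4^{-k}/L$. That coefficient therefore has modulus at most $6^{-(k-1)/2}(1+C/L)$. Returning to $F$, we get $\gamma(0)\le(L+C)/\sqrt6$.

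It remains to take $A$ so large that $A\ge C$ and $L_+\ge L+C$ for all the constants above. The error estimate persists, since $(\tan(Lt)-Lt)/L$ increases with $L$ as long as $Lt<\pi/2$. $\square$

We next show that the coefficient $2/\pi$ cannot be lowered in any part of Theorem 2.5, even for polynomials with real zeros.

**Theorem 2.6.** *Let $d$ exceed a suitable absolute constant, let $\gamma_0>0$, and put*
$$L_-=\gamma_0\Big(\frac2\pi\log d-3\log\log d\Big).$$
*There is a real polynomial $F$ of degree $d$, with only real zeros and with $F(0)=0$, which satisfies the $\gamma_0$–condition and has the following properties.*

(a) *The map $T_F$ has a point of period two in $U(0,\tau/L_-)$.*

(b) *There is a second zero of $F$ in $U(0,\pi/L_-)$.*

(c) *$|F'''(0)/F'(0)|\ge L_-^2$. Hence $\gamma(0)$, and every $\gamma$ admissible in (1.5) at $0$, is at least $L_-/\sqrt6$.*

*Proof.* By scaling, it suffices to treat one value of $\gamma_0$ for each $d$.

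**Step 1: construction for odd $d=2k+1$.** On the region $0<t_1<\dots<t_k$, the function
$$\sum_jt_j-\frac32\sum_j\log t_j-\sum_{i<j}\log(t_j^2-t_i^2)$$
tends to $+\infty$ at the boundary and at infinity. At a point where it attains its minimum,
$$\frac3{2t_j}+\sum_{i\ne j}\frac{2t_j}{t_j^2-t_i^2}=1\qquad(1\le j\le k).\tag{2.9}$$
Put $P_d(z)=z\prod_j(1-z^2/t_j^2)$. Equations (2.9) say that $b(\pm t_j)=\pm1$, and $b(0)=0$ by symmetry. So $P_d$ is normalized, with $\Lambda^2=4\sum_j1/t_j$. We shall prove that
$$\Lambda\ge a\log d-2\log\log d-C.\tag{2.10}$$

**Step 2: a reverse differential inequality.** For $y>0$ put
$$u(y)=\frac{P_d(iy)}i,\qquad W(y)=\sum_j\frac{4t_j}{y^2+t_j^2},\qquad g(y)=\sum_j\frac{2y}{y^2+t_j^2}.$$
Then $u'/u=g+1/y$, and $u''=Wu$ by (2.1). The function $u'^2-Wu^2$ equals $1$ at $0$ and has derivative $-W'u^2\ge0$. Therefore
$$g(y)+1/y\ge\sqrt{W(y)}.\tag{2.11}$$
Define a positive decreasing function $X$ by
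$$X(y)^2=\frac4\pi\int_y^\infty\frac{g(s)}s\,ds=\frac8\pi\sum_j\frac1{t_j}\arctan\frac{t_j}y.$$
Its limit at $0$ is $\Lambda$. The inequality $(1+v^2)\arctan v\le v+\pi v^2/2$, applied with $v=t_j/y$, gives $X^2\le W+4g/\pi$. With (2.11), this yields $X\le g+2$ for $y\ge1$. Since $XX'=-ag/y$, we conclude that
$$-\frac d{dy}\big(X+2\log(X-2)\big)\ge\frac ay\qquad\text{whenever }y\ge1\text{ and }X(y)\ge3.\tag{2.12}$$

**Step 3: the range on which $X\ge3$.** Let $S_p=\sum_{\zeta\in Z}|\zeta|^p$. We symmetrize over pairs of zeros and use $\sum\zeta=0$ to get
$$S_1=\sum_\zeta\zeta b(\zeta)=\binom d2,\qquad S_3=\sum_\zeta\zeta^3b(\zeta)=\sum_{\{\zeta,\eta\}}(\zeta^2+\zeta\eta+\eta^2)=\Big(d-\frac32\Big)S_2.$$
As $S_2^2\le S_1S_3$, it follows that $S_3\le d^2S_1$. By the Cauchy–Schwarz inequality,
$$W(d)=2\sum_\zeta\frac{|\zeta|}{d^2+\zeta^2}\ge\frac{2S_1^2}{d^2S_1+S_3}\ge\frac{S_1}{d^2}\ge\frac13.$$
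Since $W$ decreases, (2.11) gives $g(s)\ge\frac12-\frac1s$ for $s\le d$. Hence
$$X(y)^2\ge\frac4\pi\Big(\frac12\log\frac dy-1\Big)\qquad(1\le y\le d).$$
For large $d$ we thus have $X\ge3$ on $[1,e^{-18}d]$. Integrating (2.12) over this interval, and using $X(1)\le\Lambda$, gives $\Lambda+2\log\Lambda\ge a\log d-C$. This implies (2.10).

**Step 4: conclusion.** For odd $d$, take $F=P_d$, $\gamma_0=1$ and $L=\Lambda$. Lemma 2.4 then applies with $\omega=1$.

For even $d$, let $L$ be the value of $\Lambda$ for $P_{d-1}$, and take $F(z)=(1-z/\xi)P_{d-1}(z)$ with $\xi>1$ large. As $\xi\to\infty$, the values of $b$ at the old zeros tend to their previous values, and $b(\xi)\to0$. So we can fix $\xi$ such that $F$ satisfies the $\gamma_0$–condition with $\gamma_0=1+1/L$. The extra factor preserves (2.6), and hence (2.7), with a larger $C$.

In both cases, $f(w)=LF(w/L)$ is a real polynomial satisfying (2.6) and (2.7) with $s_\omega=\sin$. Also $1\le\gamma_0\le1+1/L$, and $L$ obeys the lower bound in (2.10).

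The map $T_{\sin}(w)=w-\tan w$ interchanges $\tau$ and $-\tau$. Its second iterate has derivative $\tan^4\tau>1$ at $\tau$. By (2.7), $T_f(T_f(w))-w$ changes sign on a real interval $[\tau-C/L,\tau+C/L]$, which $T_f$ maps to negative numbers. So $T_f$ has a point of period two in this interval. By (2.6), $f$ has a real zero at $\pi+O(1/L)$, and $f'''(0)=-1+O(1/L)$.

Returning to $F$, we obtain (a)–(c) with $L-C$ in place of $L_-$. For large $d$ we have $L-C>L_-$. $\square$

**Corollary 2.7.** *Consider all polynomials of degree $d$ that satisfy the $\gamma_0$–condition, and all their zeros. Let $R_d$ be the infimum of $\gamma_0r(\zeta)$, let $\delta_d$ be the infimum of $\gamma_0|\zeta-\eta|$ for $\zeta\ne\eta$, and let $\Gamma_d$ be the supremum of $\gamma(\zeta)/\gamma_0$. As $d\to\infty$, each of $\tau/R_d$, $\pi/\delta_d$ and $\sqrt6\,\Gamma_d$ equals*
$$\frac2\pi\log d+O(\log\log d).$$

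*Proof.* Combine Theorems 2.5 and 2.6. $\square$

We now compare the limiting ratio $|b(\zeta)|$ with its classical bound $\gamma(\zeta)$ at the individual zeros.

**Theorem 2.8.** *Let $F$ be a polynomial of degree $d\ge2$ with simple zeros.*

(a) *At least two zeros satisfy $\gamma(\zeta)=|b(\zeta)|$.*

(b) *For every $d$ there is such an $F$ with $b(\zeta)=0<\gamma(\zeta)$ at the other $d-2$ zeros.*

(c) *We have $\sum_\zeta\gamma(\zeta)^2\le2\sum_\zeta|b(\zeta)|^2$. Under the $\gamma_0$–condition, $\gamma(\zeta)\le\gamma_0\sqrt{d/2}$ at every zero.*

*Proof.* For $\zeta\in Z$ put
$$\sigma(\zeta)^2=\sum_{\eta\ne\zeta}|\zeta-\eta|^{-2},\qquad p_k=\sum_{\eta\ne\zeta}(\zeta-\eta)^{-k},\qquad\mu=\max(|b(\zeta)|,\sigma(\zeta)).$$
Then $|p_k|\le\mu^k$ for all $k\ge1$. The series
$$\frac{F(\zeta+z)}{zF'(\zeta)}=\exp\sum_{k\ge1}\frac{(-1)^{k-1}p_k}kz^k$$
is therefore dominated, coefficient by coefficient, by $1/(1-\mu z)$. This proves
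$$|b(\zeta)|\le\gamma(\zeta)\le\max(|b(\zeta)|,\sigma(\zeta)).\tag{2.13}$$

We claim that for every $w\in\mathbb C$,
$$\sum_{\zeta\in Z}|\zeta-w|^2\big(|b(\zeta)|^2-\sigma(\zeta)^2\big)\ge\binom d3.\tag{2.14}$$
Following Melnikov [6], expand $|b(\zeta)|^2$ and group the cross terms by triples of zeros. A triple $\{z_1,z_2,z_3\}$ contributes $\sum_j\lambda_j|z_j-w|^2$, where
$$\lambda_1=2\operatorname{Re}\frac1{(z_1-z_2)\overline{(z_1-z_3)}}$$
and $\lambda_2,\lambda_3$ are defined cyclically.

Suppose that the three points form a triangle with angles $\alpha_j$, area $\Delta$, circumcentre $c$ and circumradius $\rho$. Then $\lambda_j=\sin(2\alpha_j)/(2\Delta)$. The triangle formed by $c$ and the side opposite $z_j$ has signed area $\frac12\rho^2\sin2\alpha_j$. So the numbers $\rho^2\lambda_j$ are the barycentric coordinates of $c$, and
$$\sum_j\lambda_j|z_j-w|^2=1+\frac{|c-w|^2}{\rho^2}\ge1.$$
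The inequality extends to collinear triples by continuity. This proves (2.14).

(a) The case $d=2$ is immediate. For $d\ge3$, (2.14) provides a zero $\zeta_1$ with $|b|>\sigma$. Taking $w=\zeta_1$ in (2.14) provides a second one. Now apply (2.13).

(b) Let $\ell$ be the Legendre polynomial of degree $d-1$, and put $F=(1-z^2)\ell'$. The zeros of $F$ are simple, and Legendre's equation gives $F''=-d(d-1)\ell'$. So $b$ vanishes at the $d-2$ zeros of $\ell'$. At these zeros $\gamma>0$, because $F$ is not linear.

(c) Divide (2.14) by $|w|^2$ and let $w\to\infty$. This gives $\sum\sigma^2\le\sum|b|^2$, and the first assertion follows from (2.13). Each pair of zeros occurs twice in $\sum\sigma^2$. Under the $\gamma_0$–condition we therefore have $2\sigma(\zeta)^2\le d\gamma_0^2$, and (2.13) gives the second assertion. $\square$

At the two zeros in part (a), both (1.4) and (1.5) hold with $\gamma=\gamma_0=|b(\zeta)|$, which is the least possible value of $\gamma_0$. So the case $\gamma_0<\gamma$ of [2] can never improve on the one-parameter condition at all the solutions of (1.1). By part (c), the gain in the limiting ratio is at most $\sqrt2$ when it is measured by root mean squares over the zeros.

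The radius in Theorem 2.5 cannot be obtained from (1.3), even with the optimal bound for $\gamma$. That route gives only $\frac14(5-\sqrt{17})\sqrt6=0.536\ldots$ in place of $\tau=1.165\ldots$.

**Remark 2.9.** Corollary 2.7 is asymptotic. We have not determined $R_d$ for fixed $d$, and our proof gives a large value of $A$. For moderate degrees, (1.3) and Theorem 2.8(c) give the explicit bound $R_d\ge(5-\sqrt{17})/\sqrt{8d}$.

**Remark 2.10.** The restrictions in Theorem 2.5 are needed. In each of the following cases the radius tends to $0$ as $\lambda\to\infty$.

- The polynomial $F(\lambda z)$, with $F$ as in Theorem 2.8(b), has $b=0$ at all but two of its zeros.
- The entire function $\sin\lambda z$ has $b=0$ at all its zeros.
- The map $(x,y)\mapsto(x-\lambda^2x^2y,\,y)$ of $\mathbb C^2$ has a single zero, where its second derivative vanishes. Its Jacobian is singular at $x=y=1/(\lambda\sqrt2)$.

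**Remark 2.11.** We have read the third derivative in [2, Definition 2.1] as evaluated at $x$, as the proofs there require. We compare with (1.3) and not with the larger radius $r_1=(5-\sqrt{13})/(6\gamma)$ of [2, Theorem 2.3], because the invariance asserted for that ball fails. For $F(x)=x-x^2/(1-x)$ we have $\gamma_0=\gamma=1$ and $r_1=0.2324\ldots$, but $x_0=0.23$ gives $x_1=-0.2847\ldots$. The cause is the weight $1-t$ in [2, (2.3)], where Taylor's formula gives $t$.

We end by computing the first two polynomials of the extremal family.

**Example 2.12.** The system (2.9) is solved by $t_1=3/2$ for $d=3$, and by $(t_1,t_2)=(5/4,15/4)$ for $d=5$. The corresponding values of $\Lambda^2$ are $8/3$ and $64/15$, and in both cases $\gamma_0=1$ and $\gamma(0)=\Lambda/\sqrt6$. We have
$$T_{P_d}(z)=-\frac{zH(z)}{1-H(z)},\qquad H(z)=\sum_j\frac{2z^2}{t_j^2-z^2}.$$
Let $r\in(0,t_1)$ solve $H(r)=1/2$. Since $H$ has nonnegative Taylor coefficients, the method converges on $U(0,r)$. The points $\pm r$ form a cycle, so $r$ is the exact radius at $0$. To three decimals:

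| $d$ | exact radius | sine approximation $\tau/\Lambda$ | bound (1.3) |
|---|---|---|---|
| 3 | $3/(2\sqrt5)\approx0.671$ | 0.714 | 0.329 |
| 5 | $\frac5{12}\sqrt{25-4\sqrt{34}}\approx0.539$ | 0.564 | 0.260 |

## References

[1] J. M. Anderson, V. Ya. Eiderman, *Cauchy transforms of point masses: the logarithmic derivative of polynomials*, Ann. of Math. **163** (2006), 1057–1076.

[2] I. K. Argyros, S. Hilout, *Local convergence results for Newton's method*, J. Chungcheong Math. Soc. **25** (2012), no. 2.

[3] O. P. Ferreira, *Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle*, IMA J. Numer. Anal. **29** (2009), 746–759.

[4] B. Jaye, F. Nazarov, *Reflectionless measures and the Mattila–Melnikov–Verdera uniform rectifiability theorem*, arXiv:1307.1156.

[5] T. Kriecherbauer, K. T.-R. McLaughlin, *Strong asymptotics of polynomials orthogonal with respect to Freud weights*, Internat. Math. Res. Notices (1999), 299–333.

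[6] M. S. Melnikov, *Analytic capacity: discrete approach and curvature of measure*, Sb. Math. **186** (1995), 827–846.

[7] M. Melnikov, A. Poltoratski, A. Volberg, *Uniqueness theorems for Cauchy integrals*, arXiv:0704.0621.

[8] P. Nevai, V. Totik, *Weighted polynomial inequalities*, Constr. Approx. **2** (1986), 113–127.

[9] P. D. Proinov, *General local convergence theory for a class of iterative processes and its applications to Newton's process*, J. Complexity **25** (2009), 38–62.

[10] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. **3**, 129–142.

[11] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[12] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.

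[14] X. Tolsa, J. Verdera, *May the Cauchy transform of a non-trivial finite measure vanish on the support of the measure?*, Ann. Acad. Sci. Fenn. Math. **31** (2006), 479–494.

[15] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. **20** (2000), 123–134.
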